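# Core lists are easier to count with Bessel's inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Robertson, Newton and Szepesvári (2026) estimate the value function of a diffusion by kernel ridge regression on an adaptively built core list of states. Their performance guarantee depends on a bound on the length of this list, obtained from determinants and an imported estimate of the maximum information gain of the Matérn kernel. We give a short, self-contained proof that uses neither. Orthonormalising the core list produces functions whose squares have a bounded sum, by Bessel's inequality. Each of these functions has a peak, and one Fourier estimate shows that a peak uses up a fixed share of that sum. The same orthogonal projection bounds the regression error, and all constants are explicit. The printed guarantee needs correction when the regularisation parameter, the state bound or the leaving probability is small, as we show by example. We prove a guarantee for all parameter values, and it implies the printed one outside these three regimes.

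**Keywords:** Continuous time policy evaluation, kernel ridge regression, Matérn kernel, Newton basis.

## 1. Introduction

A controlled stochastic differential equation run under a fixed feedback policy is a diffusion

$$ds_t=\mu(s_t)\,dt+\sigma(s_t)\,dW(t),\qquad s_0\sim\rho, \tag{1}$$

in $\mathbb R^d$. Policy evaluation asks for an estimate, from simulated trajectories, of the value function

$$v(s):=\mathbb E\left[\int_0^\infty e^{-\beta t}r(s_t)\,dt\,\middle|\,s_0=s\right], \tag{2}$$

where $r$ is the reward and $\beta>0$ is the discount rate.

The Transform And Rollout (TAR) algorithm of Robertson et al. (2026) collects "surprising" states into a core list until the simulator stops producing them. It then regresses on Monte Carlo estimates of $v$ at those states. Their main guarantee, Theorem 12 of that paper, says that the result is accurate along most trajectories. The difficult step is to show that the core list stays short.

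Our argument for this step is a budget calculation. The $j$-th core state $c_j$ gives rise to a function $g_j$, and Bessel's inequality gives $\sum_j g_j(x)^2\le k(x,x)$ for every $x$, where $k$ is the kernel. Since $c_j$ was surprising, $g_j$ is large at $c_j$. Since $g_j$ is smooth, it then has substantial $L^2$ mass. Integrating Bessel's inequality against a window therefore bounds the number of core states.

### Contributions

- We prove the guarantee for TAR from the Cauchy–Schwarz, Bessel and Hoeffding inequalities and basic properties of the Fourier transform. No determinant, Mercer expansion, eigenvalue estimate or sampling inequality is needed.
- We make the constant in the guarantee explicit and independent of the dimension $d$ and the smoothness $\nu$. As the surprise threshold $\epsilon$ tends to zero, our bound on the core list has order $\epsilon^{-2-d/(2\nu)}$, compared with $\epsilon^{-2-d/\nu}$ in the printed statement.
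- We identify three corrections to the printed statement (Remark 4), and give a counterexample for each.

### Related literature

Robertson et al. (2026) is the closest work, and builds on the core set method of Yin et al. (2021). We keep their division of the proof into runtime, error and coverage. Our two probabilistic steps, a Hoeffding bound and a geometric series, are also theirs. For the runtime, they bound a Gram determinant from below by induction, bound it from above by the information gain estimate of Vakili and Olkhovskaya (2023), and solve the resulting implicit inequality.

That use of the estimate requires Mercer's theorem, eigenvalue decay and uniformly bounded eigenfunctions. Janz et al. (2026) point out that the last property has not been verified for Matérn kernels. They prove the sharp information gain bound by another route, passing from a Sobolev sampling inequality to a low-rank decomposition, then to the effective dimension, and then to the log-determinant. Inserted into the determinant argument, their result gives a core list of order $\epsilon^{-1-d/(2\nu)}$. This is a better rate than ours, but the guarantee for TAR does not require it. Related bounds on adaptively chosen points use covering numbers (Engel et al., 2004), eigenvalues (Sun et al., 2012) or entropy numbers (Karvonen and Santin, 2026).

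Our ingredients are classical. The functions $g_j$ are a regularised form of the Newton basis of Müller and Schaback (2009), for which the bound on the sum of squares is standard. Integrating that bound amounts to tracking the residual trace, as is done for randomly pivoted Cholesky factorisation (Chen et al., 2022). The view of ridge regression as interpolation in a larger space is reviewed by Kanagawa et al. (2018). Splitting into low and high frequencies is the usual proof of interpolation inequalities such as that of Nash (1958). What we add is their combination into a count of surprising states.

## 2. Preliminaries and problem formulation

Write $\mathcal B:=\{s\in\mathbb R^d:\|s\|\le B\}$, and let $V(t)$ be the volume of a ball of radius $t$ in $\mathbb R^d$. The Fourier transform is $\mathcal Fg(\xi):=\int g(x)e^{-2\pi i x\cdot\xi}\,dx$.

**Assumption 1 (Process and simulator)** *The process (1) has continuous paths, $|r|\le R$, and $\operatorname{supp}\rho\subset\mathcal B$. A simulator returns independent trajectories with their rewards, started either from $\rho$ or from a state already seen.*

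**Assumption 2 (Matérn kernel)** *For some $\nu,a>0$,*

$$k(x,y)=\int_{\mathbb R^d}e^{2\pi i(x-y)\cdot\xi}\,w(\xi)\,d\xi,\qquad w(\xi):=a\,(1+\|\xi\|^2)^{-\nu-d/2},$$

*and $\kappa:=k(x,x)=\int w\le17$.*

The bound on $\kappa$ only fixes a numerical constant. It covers the usual normalisation $\kappa=1$. It also covers the Sobolev kernel of Robertson et al. (2026), for which $a=1$ and $\nu+d/2$ is an integer. In that case $\nu\ge1/2$, so $\kappa\le\pi^{(d+1)/2}/\Gamma(\frac{d+1}{2})\le 8\pi^3/15<17$.

The reproducing kernel Hilbert space $\mathcal H$ of $k$ consists of the continuous real functions $g\in L^2(\mathbb R^d)$ with

$$\|g\|_{\mathcal H}^2:=\int|\mathcal Fg|^2/w<\infty .$$

We let $\|v\|_{\mathcal H}$ denote the least norm of an element of $\mathcal H$ that agrees with $v$ on $\mathcal B$. Asking for agreement on a larger domain can only increase this number. We take it to be finite, since the error bound below is otherwise trivial. For completeness, Appendix E recalls why elliptic noise makes it finite.

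Fix $\lambda>0$. For a list $\mathcal C=(c_1,\dots,c_N)$, put $K_{\mathcal C}:=(k(c_i,c_j))_{i,j}$ and $k_{\mathcal C}(s):=(k(c_i,s))_i$, and define

$$\alpha(s):=(K_{\mathcal C}+\lambda I)^{-1}k_{\mathcal C}(s),\qquad P_{\mathcal C}(s)^2:=k(s,s)-k_{\mathcal C}(s)^\top\alpha(s).$$

## 3. Kernel theory

### 3.1. Ridge regression as a projection

Let $e_1,e_2,\dots$ be the standard basis of $\ell^2$. In the Hilbert space $\mathcal H\oplus\ell^2$, define

$$\phi(s):=(k(s,\cdot),\,0),\qquad \psi_i:=(k(c_i,\cdot),\,\sqrt\lambda\,e_i).$$

**Lemma 1 (Residuals)** *The component of $\phi(s)$ orthogonal to $\psi_1,\dots,\psi_N$ is*

$$p_{\mathcal C}(s):=\phi(s)-\sum_i\alpha_i(s)\psi_i,$$

*and its norm is $P_{\mathcal C}(s)$.*

**Proof** The $\psi_i$ have Gram matrix $K_{\mathcal C}+\lambda I$, and $\langle\phi(s),\psi_i\rangle=k(c_i,s)$. Hence $\alpha(s)$ solves the normal equations, and $\|p_{\mathcal C}(s)\|^2=\langle p_{\mathcal C}(s),\phi(s)\rangle=P_{\mathcal C}(s)^2$. ■

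### 3.2. Peaks of smooth functions

Given $\epsilon>0$, define two frequency scales,

$$M:=\sqrt{2d}\,(32\kappa/\epsilon)^{1/(2\nu)},\qquad b:=\frac{\sqrt d}{2\pi B}.$$

The density $w$ has little mass beyond $M$. To see this, let $h(\xi):=a\|\xi\|^{-2\nu-d}$. Then $w\le h$ everywhere, while $h\le(1+1/d)^{\nu+d/2}w\le2^{\nu+1}w$ for $\|\xi\|\ge\sqrt d$. By the homogeneity of $h$,

$$\int_{\|\xi\|>M}w\;\le\;\Big(\frac d{M^2}\Big)^{\nu}\int_{\|\xi\|>\sqrt d}h\;\le\;2\kappa\Big(\frac{2d}{M^2}\Big)^\nu=\frac\epsilon{16}. \tag{3}$$

The scale $b$ defines our window. Let $\zeta$ be uniform on the centred ball of radius $b$, and set $\chi(x):=\mathbb E\cos(2\pi\zeta\cdot x)$. Then $\mathcal F\chi$ is the density of $\zeta$, so Plancherel's theorem gives

$$\|\chi\|_{L^2}^2=1/V(b). \tag{4}$$

**Lemma 2 (A peak carries mass)** *If $g\in\mathcal H$ and $c\in\mathcal B$ satisfy $g(c)\ge\sqrt\epsilon\,\|g\|_{\mathcal H}$, then*

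$$g(c)^2\le16\,V(M+b)\,\|\chi g\|_{L^2}^2 .$$

**Proof** Since $\cos t\ge1-t^2/2$ and $\mathbb E(\zeta\cdot c)^2\le b^2B^2/d$, we have $\chi(c)\ge1/2$.

The function $\mathcal F(\chi g)$ is the convolution of $\mathcal Fg$ with a probability density supported in $\{\|\xi\|\le b\}$. By Cauchy–Schwarz and (3), its high frequencies therefore satisfy

$$\int_{\|\xi\|>M+b}|\mathcal F(\chi g)|\le\int_{\|\xi\|>M}|\mathcal Fg|\le\frac{\sqrt\epsilon}4\|g\|_{\mathcal H}\le\frac{g(c)}4 .$$

Now apply Fourier inversion, and bound the low frequencies by Cauchy–Schwarz and Plancherel:

$$\frac{g(c)}2\le\chi(c)g(c)\le\int|\mathcal F(\chi g)|\le\sqrt{V(M+b)}\,\|\chi g\|_{L^2}+\frac{g(c)}4 .$$

Rearranging and squaring gives the claim. ■

## 4. The TAR algorithm and its guarantee

### 4.1. TAR

Call a state $s$ *surprising* for $\mathcal C$ if $s\in\mathcal B$ and $P_{\mathcal C}(s)^2\ge\epsilon$. We restate the algorithm of Robertson et al. (2026), showing its base trial count $n$ as an input.

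**Algorithm 1 (TAR)**

1. *Initialise.* Draw $c_1\sim\rho$ and set $\mathcal C:=(c_1)$.
2. *Roll out.* In round $i=0,1,\dots$, simulate up to $n+i$ trajectories from $\rho$ over $[0,T]$. When a surprising state is met, append it to $\mathcal C$ and begin the next round. If a whole round meets none, go to step 3.
3. *Estimate.* From each $c_j\in\mathcal C$, simulate $m$ trajectories. Let $y_j$ be the average of their truncated returns $\int_0^{\log(m)/\beta}e^{-\beta t}r(s_t)\,dt$.
4. *Regress.* Return $\hat v(s):=\sum_j\alpha_j(s)y_j$.

As in the original coverage proof, a surprise at time exactly $T$ counts as a surprise. If it is ignored, the proof below covers $t<T$, and by continuity also $t=T$ unless $\|s_T\|=B$. That event is null whenever $s_T$ has a density.

### 4.2. Performance guarantee

**Theorem 3 (Performance guarantee for TAR)** *Let Assumptions 1 and 2 hold. Take any $m\in\mathbb N_+$, any $\lambda,\epsilon,T>0$, any $\delta_{\rm fail},\delta_{\rm leave}\in(0,1)$, and any integer*

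$$n\ge\frac{1}{\delta_{\rm leave}}\log\frac2{\delta_{\rm fail}\delta_{\rm leave}}. \tag{5}$$

*Then TAR halts, and with probability at least $1-\delta_{\rm fail}$ its output has the following property. With probability at least $1-\delta_{\rm leave}$, a fresh trajectory from $\rho$ satisfies*

$$|\hat v(s_t)-v(s_t)|\le\sqrt{\frac\epsilon\lambda}\left(\sqrt\lambda\,\|v\|_{\mathcal H}+\frac{3R}\beta\sqrt{\frac{\eta\log(4\eta/\delta_{\rm fail})}m}\right) \tag{6}$$

*for all $t\in[0,T]$ with $\|s_t\|\le B$, where*

$$\eta:=3+\frac{C^{2d+d/\nu}B^{2d}}{\log^{(2\nu+d)/\nu}(1+\epsilon/\lambda)},\qquad C:=\frac{2000}{\min\{\lambda,1\}\min\{B,1\}}. \tag{7}$$

**Remark 4 (Relation to the printed statement)** Theorem 12 of Robertson et al. (2026) has the prefactor $\sqrt\epsilon$ in (6), an absolute constant $C$ in (7), and the trial count

$$n_0:=\Big\lceil\frac2{\delta_{\rm fail}}\log\frac2{\delta_{\rm fail}\delta_{\rm leave}}\Big\rceil .$$

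Theorem 3 implies that statement, with $C=2000$, whenever

$$\lambda\ge1,\qquad B\ge1,\qquad\delta_{\rm leave}\ge\delta_{\rm fail}/2. \tag{8}$$

If any one of these conditions is dropped, the printed statement is false for every choice of $C$ (Appendix D). The discrepancies arise as follows.

- The last identity in the proof of their Proposition 23 omits a factor $1/\lambda$.
- The constant in their information gain bound is not uniform as $\lambda$ or $B$ tends to zero.
- Their coverage calculation interchanges $\delta_{\rm leave}$ and $\delta_{\rm fail}/2$. If $n_0$ is kept, Theorem 3 still applies with leaving probability $\max\{\delta_{\rm leave},\delta_{\rm fail}/2\}$.

Theorem 3 follows from three propositions, which are proved in Appendices A–C.

**Proposition 5 (Runtime bound)** *At every stage of TAR, $|\mathcal C|\le\min\{N_\star,\eta\}$, where*

$$N_\star:=1+\frac{16\kappa(\lambda+\epsilon)}{\epsilon^2}\Big(1+9B\,(32\kappa/\epsilon)^{1/(2\nu)}\Big)^d .$$

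**Proposition 6 (Bounded error)** *Let $N$ be the final length of $\mathcal C$. With probability at least $1-\delta_{\rm fail}/2$, every $s\in\mathcal B$ satisfies*

$$|\hat v(s)-v(s)|\le P_{\mathcal C}(s)\left(\|v\|_{\mathcal H}+\frac{3R}\beta\sqrt{\frac{N\log(4N/\delta_{\rm fail})}{\lambda m}}\right).$$

**Proposition 7 (Coverage)** *Let $q(\mathcal C)$ be the probability that a fresh trajectory from $\rho$ meets a state surprising for $\mathcal C$ during $[0,T]$. Under (5), the final list satisfies $q(\mathcal C)\le\delta_{\rm leave}$ with probability at least $1-\delta_{\rm fail}/2$.*

**Proof [Proof of Theorem 3]** Every round except the last lengthens $\mathcal C$, so by Proposition 5 TAR halts with $N\le\eta$. With probability at least $1-\delta_{\rm fail}$, the conclusions of Propositions 6 and 7 both hold. In that case, with probability at least $1-\delta_{\rm leave}$, a fresh trajectory has $P_{\mathcal C}(s_t)<\sqrt\epsilon$ whenever $t\le T$ and $s_t\in\mathcal B$. Proposition 6 then gives (6). ■

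The same proof allows $N_\star$ in place of $\eta$.

## 5. Conclusions

One orthogonal projection accounts for both deterministic parts of the analysis of TAR. Cauchy–Schwarz applied to the residual bounds the error, and Bessel's inequality applied to successive residuals bounds the core list. The Matérn form of the kernel enters only through the tail estimate (3). The argument therefore extends to any stationary kernel with a bounded, positive, integrable spectral density, once $M$ is chosen so that the mass beyond it is at most $\epsilon/16$.

## Appendix A. Proof of Proposition 5, the runtime bound

**Proof** Let $(c_1,\dots,c_N)$ be the list at some stage. We may assume $N\ge2$. For $2\le j\le N$, let $p_j$ be the component of $\phi(c_j)$ orthogonal to $\psi_1,\dots,\psi_{j-1}$, and put $t_j:=\|p_j\|$. The state $c_j$ was surprising when it was appended, so $c_j\in\mathcal B$ and, by Lemma 1, $t_j^2\ge\epsilon$.

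The vector $(0,e_j)$ is orthogonal to $\phi(c_j)$ and to $\psi_1,\dots,\psi_{j-1}$. Gram–Schmidt applied to $\psi_1,\dots,\psi_N$ therefore yields the orthonormal vectors

$$u_j=\frac{p_j+(0,\sqrt\lambda\,e_j)}{\sqrt{t_j^2+\lambda}},\qquad 2\le j\le N .$$

Let $g_j\in\mathcal H$ be the first component of $u_j$, so that $g_j(x)=\langle u_j,\phi(x)\rangle$. By Bessel's inequality,

$$\sum_{j=2}^Ng_j(x)^2\le\|\phi(x)\|^2=\kappa\qquad\text{for all }x\in\mathbb R^d. \tag{9}$$

The formula for $u_j$ also gives

$$g_j(c_j)=\frac{t_j^2}{\sqrt{t_j^2+\lambda}},\qquad\|g_j\|_{\mathcal H}\le\frac{t_j}{\sqrt{t_j^2+\lambda}} .$$

Thus $g_j(c_j)\ge\sqrt\epsilon\,\|g_j\|_{\mathcal H}$ and $g_j(c_j)^2\ge\epsilon^2/(\epsilon+\lambda)$. Apply Lemma 2 to each $g_j$, sum over $j$, and use (9) and (4):

$$(N-1)\frac{\epsilon^2}{\epsilon+\lambda}\le16\,V(M+b)\int\chi^2\sum_{j=2}^Ng_j^2\le16\kappa\,\frac{V(M+b)}{V(b)}=16\kappa\Big(1+\frac Mb\Big)^d .$$

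Since $M/b=2\sqrt2\,\pi B(32\kappa/\epsilon)^{1/(2\nu)}$ and $2\sqrt2\,\pi<9$, this proves $N\le N_\star$.

It remains to compare with $\eta$. Note that $\epsilon\le t_2^2\le\kappa\le17$. Put $\bar\lambda:=\max\{\lambda,1\}$, $\bar B:=\max\{B,1\}$ and $z:=544\bar\lambda/\epsilon$. Each of $1$, $32\kappa/\epsilon$ and $(\lambda+\epsilon)/\epsilon$ is at most $z$. Using $10\cdot544^2<2000^2$ and $C=2000(\bar\lambda/\lambda)(\bar B/B)$, we get

$$N-1\le(10\bar B)^dz^{2+d/\nu}\le2000^{2d+d/\nu}\bar B^{2d}(\bar\lambda/\epsilon)^{2+d/\nu}\le C^{2d+d/\nu}B^{2d}(\lambda/\epsilon)^{2+d/\nu}.$$

Finally, $\lambda/\epsilon\le1/\log(1+\epsilon/\lambda)$, so $N\le\eta$. ■

## Appendix B. Proof of Proposition 6

We use the inequality of Hoeffding (1963): the average of $m$ i.i.d. variables with values in $[-D,D]$ differs from its mean by more than $Dt$ with probability at most $2e^{-mt^2/2}$.

**Proof** Let $f\in\mathcal H$ be the extension of $v|_{\mathcal B}$ of least norm. Put $\Delta:=\sum_j(y_j-v(c_j))e_j$ and $F:=(f,\Delta/\sqrt\lambda)$. For $s\in\mathcal B$ we have $\langle F,\phi(s)\rangle=v(s)$, and also $\langle F,\psi_j\rangle=y_j$. Lemma 1 and Cauchy–Schwarz give

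$$|v(s)-\hat v(s)|=|\langle F,p_{\mathcal C}(s)\rangle|\le P_{\mathcal C}(s)\big(\|v\|_{\mathcal H}+\|\Delta\|/\sqrt\lambda\big). \tag{10}$$

Condition on the final list, and set $L:=\log(4N/\delta_{\rm fail})>1$. Each truncated return lies in $[-R/\beta,R/\beta]$, and its bias is at most $R/(\beta m)$. By Hoeffding's inequality and a union bound, with probability at least $1-2Ne^{-L}=1-\delta_{\rm fail}/2$,

$$\max_j|\Delta_j|\le\frac R\beta\Big(\frac1m+\sqrt{\frac{2L}m}\Big)\le\frac{3R}\beta\sqrt{\frac Lm}.$$

Substitute $\|\Delta\|\le\sqrt N\max_j|\Delta_j|$ into (10). ■

## Appendix C. Proof of Proposition 7

**Proof** Condition on everything before round $i$. The list is then fixed, and the trajectories of that round are independent. If $q(\mathcal C)>\delta_{\rm leave}$, the round passes without a surprise with probability at most $(1-\delta_{\rm leave})^{n+i}$. By (5), the probability of ending with such a list is at most

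$$\sum_{i\ge0}(1-\delta_{\rm leave})^{n+i}\le\frac{e^{-n\delta_{\rm leave}}}{\delta_{\rm leave}}\le\frac{\delta_{\rm fail}}2. \qquad ■$$

This completes the proof of Theorem 3. It does not use the two remaining appendices.

## Appendix D. Counterexamples for Remark 4

Take $d=1$, standard Brownian motion, $r\equiv1$, $R=\beta=1$ and $\delta_{\rm fail}=1/2$, so that $v\equiv1$. With $a=1$ and $\nu=3/2$, the kernel is

$$k(x,y)=\kappa\,(1+2\pi|x-y|)\,e^{-2\pi|x-y|},\qquad\kappa=\pi/2 .$$

Let $A$ be the $\mathcal H$-norm of a fixed smooth, compactly supported function equal to $1$ on $[-2,2]$. Then $\|v\|_{\mathcal H}\le A$ in all three examples. Every regression target equals $1-1/m$.

Fix any constant $C$ and run TAR with $n=n_0$. By the *printed bound* we mean the right side of (6) with this $C$ and with prefactor $\sqrt\epsilon$. Each example keeps two of the three conditions in (8).

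**Small $\lambda$.** Let $B=T=1$, $\delta_{\rm leave}=1/2$, $\epsilon=2$ and $s_0=0$. Since $\epsilon>\kappa$, the list is always $(0)$, and so $\hat v(s)\le k(s,0)/\kappa$. The largest error along a fresh trajectory inside $\mathcal B$ is thus at least

$$Z:=\sup\{1-k(s_t,0)/\kappa:\ t\le1,\ |s_t|\le1\}.$$

This variable is almost surely positive, and its law does not depend on $\lambda$ or $m$. Pick $z_0>0$ with $\mathbb P(Z>z_0)>1/2$. Taking $\lambda$ small and then $m$ large makes the printed bound less than $z_0$. The printed guarantee then fails on every run.

**Small $B$.** Let $\lambda=T=1$, $\delta_{\rm leave}=1/2$, $m=2$ and $s_0=0$. Choose $\epsilon$ so that $\sqrt\epsilon\,(A+3\sqrt{2\log32})<1/4$, and then $B<1$ so that $\eta\le4$. The printed bound is less than $1/4$.

The targets are exact values of $v/2$, and the state $0$ is not surprising at termination. Applying (10) to $v/2$ gives $|\hat v(0)-1/2|\le\sqrt\epsilon A/2<1/8$. The error at time $0$ therefore always exceeds $3/8$.

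**Small $\delta_{\rm leave}$.** Let $\lambda=B=1$. Choose $\epsilon$ small and then $m$ large, so that the printed bound is less than $1/2$. If all core states equal $0$, then

$$\hat v(1)=\Big(1-\frac1m\Big)\frac{Nk(1,0)}{N\kappa+1}<0.02 .$$

By continuity and $N\le N_\star$, there is $h>0$ such that $\hat v(1)<1/2$ whenever all core states lie in $[-h,h]$. None of these choices depends on $\delta_{\rm leave}$ or $T$.

Let $\rho$ put mass $2\delta_{\rm leave}$ at $1$ and the rest at $0$. TAR draws from $\rho$ at most $1+N_\star(n_0+N_\star)=O(\log(1/\delta_{\rm leave}))$ times. Take $\delta_{\rm leave}$ small and then $T$ small. With probability greater than $1/2$, all these draws equal $0$ and all trajectories in step 2 stay in $[-h,h]$. On that event, a fresh trajectory has error greater than $1/2$ at time $0$ with probability at least $2\delta_{\rm leave}$.

## Appendix E. Why the value function has finite norm

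Robertson et al. (2026, Theorem 9) obtain $\|v\|_{\mathcal H}<\infty$ by quoting interior elliptic regularity. We include the argument for completeness. It is Nirenberg's classical method of difference quotients (see Evans, 2010, Sections 5.8.2 and 6.3).

**Proposition 8** *Let $\Omega\supset\mathcal B$ be open, and let $\ell=\nu+d/2\ge2$ be an integer. Suppose that $\mu,\sigma\in C^{\ell-1}(\Omega)$, that $r\in H^{\ell-2}(\Omega)$, and that $S:=\sigma\sigma^\top/2\succeq\theta I$ for some $\theta>0$. If $v\in H^1_{loc}(\Omega)$ is a continuous weak solution of*

$$\beta v=r+\mu\cdot\nabla v+\operatorname{Tr}(S\nabla^2v),$$

*then $v\in H^\ell_{loc}(\Omega)$ and $\|v\|_{\mathcal H}<\infty$.*

**Proof** In divergence form, the equation is

$$\operatorname{div}(S\nabla v)=\beta v-r-(\mu-\operatorname{div}S)\cdot\nabla v .$$

Suppose that $v\in H^j_{loc}$ with $1\le j<\ell$, so that the right side lies in $H^{j-1}_{loc}$. Take a multi-index $\gamma$ of order $j-1$. By the Leibniz rule, $D^\gamma(S\nabla v)-S\nabla D^\gamma v\in H^1_{loc}$, and hence $\operatorname{div}(S\nabla D^\gamma v)\in L^2_{loc}$. For any $\varphi\in C_c^\infty(\Omega)$, the function $z:=\varphi D^\gamma v\in H^1$ therefore satisfies $G:=\operatorname{div}(S\nabla z)\in L^2$.

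Let $\partial^h$ be a difference quotient with small step $h$ in a coordinate direction. Test the last equation against $\partial^{-h}\partial^hz$. The discrete product rule and the bound $\|\partial^{-h}y\|_{L^2}\le\|\nabla y\|_{L^2}$ give

$$\theta\|\nabla\partial^hz\|_{L^2}^2\le\big(\|G\|_{L^2}+\Lambda\|\nabla z\|_{L^2}\big)\|\nabla\partial^hz\|_{L^2},$$

where $\Lambda$ bounds the first derivatives of $S$ near $\operatorname{supp}\varphi$. The difference quotients of $\nabla z$ are thus bounded in $L^2$, so $z\in H^2$. As $\varphi$ and $\gamma$ were arbitrary, $v\in H^{j+1}_{loc}$.

By induction, $v\in H^\ell_{loc}(\Omega)$. Choosing $\varphi=1$ on $\mathcal B$ gives the extension $\varphi v\in H^\ell(\mathbb R^d)=\mathcal H$. ■
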